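# On the Hardness of Reconstruction and Testing Beyond Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shpilka and Volkovich showed how to reconstruct an arithmetic read-once formula (ROF) from its restrictions to three variables, and how to test whether a given polynomial has such a formula. We show that these results stop at one read.

Over every integral domain, it is NP-hard to distinguish a sum of two ROFs from a polynomial with no read-twice formula. For every fixed $k\ge3$, distinguishing a sum of $k$ ROFs from a polynomial with no read-$k$ formula is at least as hard as deciding whether a system of integer polynomial equations has a solution in the domain. Thus read-3 testing is $\exists\mathbb R$-complete over $\mathbb R$ and undecidable over $\mathbb Z$. By the recently announced solution of Hilbert's tenth problem over $\mathbb Q$, it is undecidable over $\mathbb Q$ too. The hard instances are multilinear, have constant degree, and are given as lists of monomials.

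It follows that, over $\mathbb Q$ and over finite fields, sums of two ROFs cannot be properly reconstructed in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$. We also refute, for every $k\ge2$, Volkovich's conjecture that multilinear read-$k$ formulas are characterized by restrictions to a bounded number of variables.

**Key words and phrases:** read-once formulas, bounded-read formulas, reconstruction, NP-hardness, undecidability

## 1 Introduction

An arithmetic formula is *read-$k$* if no variable labels more than $k$ leaves. For $k=1$ it is called a *read-once formula* (ROF for short). Two algorithmic problems come with any class $\mathcal C$ of formulas. In the *testing* problem we must decide whether a given polynomial has a formula in $\mathcal C$. In the *(proper) reconstruction* problem we are promised that it does, and must find one using black-box queries.

Shpilka and Volkovich [18] introduced the testing problem for ROFs. They solved it in deterministic polynomial time when the input is a sparse polynomial or an explicit multilinear formula of constant read. Their test reconstructs a candidate from the three-variate restrictions at a suitable point and then verifies it. It also handles *preprocessed* ROFs, whose leaves carry univariate polynomials. Minahan and Volkovich [14] later obtained deterministic polynomial-time black-box reconstruction.

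These algorithms rest on polynomial identity testing, which extends to sums of $k$ ROFs [19] and to multilinear read-$k$ formulas [3]. One might expect the rest of the theory to follow. Volkovich [20, Section 6.3] asked about reconstruction and characterization for these classes. He conjectured that membership in the multilinear read-$k$ class is determined by the restrictions, at a typical point, to a number of variables depending only on $k$. We show that testing and proper reconstruction become intractable at $k=2$, and that the conjecture is false.

### 1.1 Our results

Formulas take their constants from an integral domain $R$, for example any field. Let $\mathcal S_k$ be the set of sums of $k$ ROFs, and let $\mathcal P_k$ be the set of polynomials that have a preprocessed read-$k$ formula. A *read-$k$ class* is any set $\mathcal C$ with $\mathcal S_k\subseteq\mathcal C\subseteq\mathcal P_k$. Multilinear read-$k$ formulas and general read-$k$ formulas both define such classes.

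#### 1.1.1 Testing

**Theorem 1.1.** *Fix $k\ge2$. Given a 3-CNF $\varphi$ with $m$ clauses, one can compute in polynomial time a multilinear polynomial $P_\varphi$, with $0/1$ coefficients, degree $O_k(1)$ and $O_k(m)$ monomials, such that over every integral domain:*

- *if $\varphi$ is satisfiable, then $P_\varphi\in\mathcal S_k$;*
- *otherwise $P_\varphi\notin\mathcal P_k$.*

With a third read, the problem captures arbitrary polynomial equations.

**Theorem 1.2.** *Fix $k\ge3$. Given a system $\mathcal E$ of polynomial equations with integer coefficients, one can compute in polynomial time the monomials of a multilinear polynomial $P_{\mathcal E}$, with $0/1$ coefficients and degree $O_k(1)$, such that over every integral domain $R$:*

- *if $\mathcal E$ has a solution in $R$, then $P_{\mathcal E}\in\mathcal S_k$;*
- *otherwise $P_{\mathcal E}\notin\mathcal P_k$.*

Both reductions can also present their output as a sum of $k$ ROFs and one linear form. The instances therefore belong to both of the input classes for which Theorems 1.6 and 1.7 of [18] solve read-once testing in polynomial time.

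**Corollary 1.3.** *Fix $k\ge3$ and let $R$ have characteristic zero. Consider testing, for polynomials with integer coefficients, for any of the following: sums of $k$ ROFs, multilinear read-$k$ formulas, or read-$k$ formulas. This problem is polynomial-time equivalent to solvability in $R$ of integer polynomial systems. In particular it is $\exists\mathbb R$-complete over $\mathbb R$ and undecidable over $\mathbb Z$. Given the undecidability of Hilbert's tenth problem over $\mathbb Q$ [15, 4], it is undecidable over $\mathbb Q$.*

The last sentence is our only use of the recent preprints [15, 4].

#### 1.1.2 Reconstruction

**Theorem 1.4.** *Fix $k\ge2$ and let $R$ be $\mathbb Q$ or a finite field. Suppose that a randomized algorithm, given black-box access to an $n$-variate sum of $k$ ROFs with constants in $\{0,\pm1\}$, outputs a preprocessed read-$k$ formula for it. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time $2^{o(n)}$, then the randomized Exponential Time Hypothesis fails.*

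#### 1.1.3 Local characterizations

Over large fields, a multilinear polynomial is read-once exactly when all its three-variate restrictions are [20]. For $k\ge2$ the number three cannot be replaced even by $n-1$.

**Theorem 1.5.** *For every $k\ge2$ there is $\delta>0$ such that the following hold over every integral domain.*

1. *For infinitely many $n$, some $n$-variate multilinear polynomial lies outside $\mathcal P_k$, although each of its restrictions to fewer than $\delta n$ variables, at every point, lies in $\mathcal S_k$.*
2. *For every read-$k$ class $\mathcal C$ and infinitely many $n$, some $n$-variate multilinear polynomial lies outside $\mathcal C$, although fixing any one variable to any value gives a member of $\mathcal C$.*

#### 1.1.4 Allowing extra reads

For multilinear formulas, the hardness survives a proportional increase in the number of reads.

**Theorem 1.6.** *Fix $c\ge1$ and an integral domain $R$. It is NP-hard to distinguish members of $\mathcal S_{2c}$ from polynomials with no multilinear read-$(3c-1)$ formula. Solvability in $R$ of integer polynomial systems reduces in polynomial time to distinguishing members of $\mathcal S_{3c}$ from polynomials with no multilinear read-$(4c-1)$ formula.*

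Our results do not concern improper reconstruction, in which the output may be an arbitrary circuit. We also leave open whether read-twice testing over $\mathbb Q$ is decidable.

### 1.2 Related work

The closest algebraic work is by Mahajan and Tawari [12]. They proved that the classes $\mathcal S_k$ form a strict hierarchy. They also gave four-variate polynomials whose membership in $\mathcal S_2$ depends on the existence of square roots in the field. Theorem 1.2 shows that with three summands, every system of integer equations arises in this way. To our knowledge, no hardness result was known for testing or reconstructing these classes at a fixed $k$.

There are two combinatorial precedents for Theorem 1.1. It is NP-hard to decide whether a monotone Boolean formula represents a read-twice function [7]. It is also NP-hard to decide whether a graph is a union of two star forests [8], which amounts to writing its edge polynomial as a sum of two ROFs of a special form. Neither setting allows cancellation.

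Tensor rank is NP-hard [9] and captures polynomial equations [16, 17], and the form of Theorem 1.2 is modeled on the latter results. There the number of summands grows with the input. Multilinear depth-3 circuits with a constant number $k$ of summands, a subclass of $\mathcal S_k$, have efficient reconstruction algorithms over suitable fields [5].

Our method for removing a read descends from the *hardness of representation* arguments of [19, 3], which show that suitably non-degenerate multilinear formulas of bounded read cannot compute a long monomial. Kaplan and Shpilka [11] proved hardness of representation results for non-multilinear read-4 formulas. We borrow two ideas from the study of branching programs: passing to variables that are read in monotone order [2], and exploiting invertible layers [1].

### 1.3 Techniques

We first give every variable its own *budget* of reads. This does not make the problem more general. Replace a variable $y$ by $y_1+\dots+y_N$ and add the monomial $y_1\cdots y_N$. We show that for a large constant $N$, any formula for the new polynomial must spend a read of some $y_i$ on that monomial. The proof uses Ramsey's theorem, so $N$, and with it the degree of our instances, is a very large function of $k$.

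Variables of budget one then pin down the shape of the formula. If $x$ is read once and has an irreducible coefficient $L$, some gate computes $(x+h)L$ up to a unit. We force $h$ to be a constant while leaving its value free. These constants serve as unknowns, and small gadgets fit within their budgets only when the unknowns satisfy prescribed equations.

### 1.4 Organization

Section 2 defines the model. Section 3 reduces budgets to a uniform bound, and Section 4 studies variables of budget one. Section 5 proves Theorems 1.1, 1.2 and 1.4 and Corollary 1.3. Sections 6 and 7 prove Theorems 1.5 and 1.6.

## 2 Our model

We write $[n]=\{1,\dots,n\}$, and $\mathrm{var}(P)$ for the set of variables occurring in $P$. Equality of polynomials is formal. A *restriction* fixes some variables to elements of $R$.

**Definition 2.1.** A *formula* is a rooted binary tree whose gates are labelled $+$ or $\times$ and whose leaves are variables or elements of $R$. In a *preprocessed* formula a leaf may carry any non-constant univariate polynomial $T(x)$, written as a list of coefficients. Different leaves may carry different polynomials in the same variable. A leaf labelled $x$ or $T(x)$ *reads* $x$, and $\mathrm{rd}_x(\Phi)$ is the number of such leaves of $\Phi$.

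A formula without preprocessing is *multilinear* if no variable is read below both children of a product gate. A formula in which every gate computes a multilinear polynomial can be brought to this form by replacing some leaves with $0$.

**Definition 2.2.** Fix $k$. A *budget* is a map $\rho$ from the variables to $[k]$. A polynomial is *$\rho$-feasible* if it has a preprocessed formula $\Phi$ with $\mathrm{rd}_x(\Phi)\le\rho(x)$ for all $x$. It is *$\rho$-split* if it is a sum of $k$ ROFs, at most $\rho(x)$ of which read $x$, for all $x$.

## 3 From budgets to read-$k$ formulas

### 3.1 A normal form

**Definition 3.1.** A *run* consists of gates $g_1,\dots,g_l$ and a node $g_{l+1}$, called its *input*, such that each $g_{a+1}$ is a child of $g_a$. For $a\le l$, the subformula at the other child of $g_a$ is the *side* of $g_a$.

**Lemma 3.2.** *For all $m>r\ge1$ there is $N$ with the following property. Let $\Phi$ be a preprocessed formula that reads each of $y_1,\dots,y_N$ at least once and at most $r$ times, and reads other variables arbitrarily. After renumbering the $y_j$, there are at most $r$ runs, with disjoint sets of gates, such that:*

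1. *every leaf reading one of $y_1,\dots,y_m$ lies in a side;*
2. *each side reads at most one of $y_1,\dots,y_m$ and contains no gate of a run;*
3. *along each run, the sides read all of $y_1,\dots,y_m$, in weakly increasing or weakly decreasing order of index;*
4. *the subformula at the input of each run reads some $y_i$ with $i>m$.*

*Proof.* We repeatedly pass to subsets of $[N]$ whose sizes tend to infinity with $N$.

List the leaves reading $y_j$ as $\lambda_1(j),\dots,\lambda_r(j)$, with repetitions if needed. Put $S_0=[N]$. For $t=1,\dots,r$, mark the leaves $\lambda_t(j)$ with $j\in S_{t-1}$. Walk from the root to a marked leaf, always entering a child that has at least as many marked leaves as its sibling. Each step loses at most half the marks, so at least $\log_2|S_{t-1}|$ of the discarded subtrees contain a mark. Choose one mark in each of them, and let $S_t$ be the resulting set of indices.

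Let $U$ be the union of the $r$ walks. Remove from $S_r$ the at most $r$ indices read at their ends. Call a gate of $U$ a *link* if exactly one of its children is in $U$, and call the subformula at the other child its side.

For each $t$, a side lies within one subtree discarded by the $t$-th walk. It therefore reads at most $r$ of the surviving variables. Each surviving variable occurs in at most $r$ sides. Greedy selection gives a set $S$ of at least $(|S_r|-r)/r^2$ indices, no two of which are read in the same side.

Since $U$ has at most $r$ leaves, its links form at most $2r-1$ maximal downward paths, which we call *chains*. List the links chain by chain, each chain from top to bottom. For $j\in S$, let $p_1(j)<\dots<p_{r'}(j)$ be the positions of the links whose sides read $y_j$. By the pigeonhole principle we may assume that $r'\le r$ and the chain containing each $p_t(j)$ are independent of $j$. By Ramsey's theorem we may pass to $m$ indices, renumbered $1,\dots,m$, such that

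$$\text{for all } s,t,\text{ the truth value of } p_s(i)<p_t(j)\text{ is the same for all } i<j. \tag{3.1}$$

In particular every $p_t$ is monotone.

Call $t<r'$ a *break* if all values of $p_t$ precede all values of $p_{t+1}$. If $t$ is not a break, then $p_{t+1}(j)<p_t(i)$ for some $i\ne j$. When $j<i$, (3.1) gives

$$p_t(a)<p_{t+1}(a)<p_t(a+1)<p_{t+1}(a+1)\qquad\text{for all } a<m.$$

When $j>i$, the same holds with the order of the indices reversed. In either case $p_t$ and $p_{t+1}$ have the same direction and lie in the same chain.

The breaks divide $[r']$ into blocks. Distinct blocks occupy disjoint intervals of the list, and each block lies in one chain. Consider an increasing block $\{s,\dots,t\}$ with $s<t$. Then

$$p_t(1)<p_{t-1}(2)<\dots<p_s(1+t-s),$$

so (3.1) gives $p_t(i)<p_s(j)$ for all $i<j$. The block thus meets the variables in weakly increasing order. Decreasing blocks are symmetric, and a block of size one is already monotone.

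For each block, take the run formed by the links from its first position to its last, with input in $U$. Properties 1–3 follow. Property 4 holds because the subformula at every node of $U$ contains the end of a walk. ∎

### 3.2 Runs as matrix products

In the situation of Lemma 3.2, let $K$ be the fraction field of the polynomial ring over $R$ in all variables except $y_1,\dots,y_m$. Represent a value $w$ by the column vector $(w,1)^{\mathsf T}$. A sum gate or a product gate on a run, whose side computes $h$, acts on this vector by

$$\begin{pmatrix}1&h\\0&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}h&0\\0&1\end{pmatrix},$$

respectively. Let $C_e$ be the product of these matrices along run $e$ from top to bottom, transposed if the run is decreasing. By Properties 2 and 3, grouping consecutive factors gives

$$C_e=C_{e,1}(y_1)\cdots C_{e,m}(y_m),\qquad C_{e,j}\in K[y_j]^{2\times2}. \tag{3.2}$$

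A long product of this kind cannot isolate the all-ones point if its factors are invertible at zero.

**Lemma 3.3.** *Let $M_j\in K[y_j]^{W\times W}$ for $j\in[m]$, where $m\ge W^2$ and every $M_j(0)$ is invertible. Let $f=\Lambda(M_1(y_1)\cdots M_m(y_m))$, where $\Lambda$ is a linear form in the matrix entries with coefficients in $K$. If $f$ vanishes on $\{0,1\}^m\setminus\{\bar1\}$, then $f(\bar1)=0$.*

*Proof.* For $0\le a\le m$, put $Z_a=M_1(0)\cdots M_a(0)$ and

$$X_a=M_1(1)\cdots M_a(1)Z_a^{-1},\qquad Y_a=Z_aM_{a+1}(1)\cdots M_m(1).$$

For $a\le b$ we have $\Lambda(X_aY_b)=f(1^a0^{b-a}1^{m-b})$. The $(m+1)\times(m+1)$ matrix $(\Lambda(X_aY_b))_{a,b}$ is therefore triangular, with every diagonal entry equal to $f(\bar1)$. Row $a$ depends linearly on $X_a$, so the rank is at most $W^2\le m$. Hence $f(\bar1)=0$. ∎

### 3.3 Removing a read

**Lemma 3.4.** *For every $k$ there is $N\ge2$ with the following property. Let $A,B\in R[\bar z]$, and let $\Phi$ be a preprocessed formula for*

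$$A\cdot(y_1+\dots+y_N)+B+y_1\cdots y_N$$

*that reads each $y_j$ at most $r\le k$ times. Then $Ay+B$ has a preprocessed formula that reads $y$ at most $r-1$ times and reads each variable of $\bar z$ no more often than $\Phi$ does.*

*Proof.* Every $y_j$ is read at least once. Apply Lemma 3.2 with read bound $k$ and $m=(2^k+2)^2$, obtaining $b\le k$ runs.

The output of $\Phi$ is a $K$-multilinear function of $C_1,\dots,C_b$. Indeed, the leaves outside the sides have values in $K$, and each run is used once. Every gate outside the runs and their sides acts bilinearly, sending $(w,d),(w',d')$ to $(wd'+dw',dd')$ or to $(ww',dd')$. The output is thus a linear form in the entries of $C_1\otimes\dots\otimes C_b$. Put

$$M_j=(C_{1,j}\otimes\dots\otimes C_{b,j})\oplus\begin{pmatrix}1&y_j\\0&1\end{pmatrix}.$$

The last block of $M_1\cdots M_m$ contains the entries $1$ and $y_1+\dots+y_m$. Subtracting suitable multiples of these from the output, we obtain

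$$\Lambda(M_1\cdots M_m)=\gamma\, y_1\cdots y_m,\qquad\text{where }\gamma=y_{m+1}\cdots y_N\in K\setminus\{0\}.$$

By Lemma 3.3, some $M_j(0)$ is singular. So some run has a product gate $g$ whose side vanishes at $y_1=\dots=y_m=0$.

By Property 4, a leaf below $g$ reads some $y_i$ with $i>m$. Set $y_j=0$ for all $j\ne i$. The formula now computes $Ay_i+B$, and $g$ computes zero. Replacing $g$ by the constant $0$ removes a read of $y_i$. ∎

**Lemma 3.5.** *Fix $k$, let $N$ be as in Lemma 3.4, and let $\rho$ be a budget on a set $X$ of variables. There are disjoint nonempty sets $Y_x$ of at most $N^{k-1}$ variables each, and multilinear polynomials $G_x$ in $Y_x$ with $0/1$ coefficients, with the following property. For every multilinear $P\in R[X]$, the polynomial*

$$P^*=P\Big(\big(\textstyle\sum_{y\in Y_x}y\big)_{x\in X}\Big)+\sum_{x\in X}G_x$$

*satisfies:*

1. *if $P$ is $\rho$-split, then $P^*\in\mathcal S_k$;*
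2. *if $P^*\in\mathcal P_k$, then $P$ is $\rho$-feasible.*

*Up to the names of the variables, $Y_x$ and $G_x$ depend only on $k$ and $\rho(x)$.*

*Proof.* As long as some variable $y$ has budget $r<k$, substitute for it a sum $y_1+\dots+y_N$ of new variables of budget $r+1$, and add $y_1\cdots y_N$ to the polynomial. This preserves multilinearity. The process ends with a polynomial of the stated form in which all budgets equal $k$.

Suppose the polynomial is split before a step. The substitution keeps every summand read-once, and the new monomial can be added to a summand that did not read $y$. So the polynomial is split after the step. If it is feasible after a step, then it was feasible before, by Lemma 3.4. ∎

Each step also preserves having $0/1$ coefficients. If $P$ has degree at most three and $s$ monomials, then $P^*$ has degree $O_k(1)$ and $O_k(s+|X|)$ monomials, and it can be computed in polynomial time.

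## 4 Variables of budget one

### 4.1 Extracting their coefficients

A polynomial $u+A$, where $u$ is a variable not occurring in $A$, is irreducible over any integral domain. To see this, note that in any factorization one factor is free of $u$ and divides $1$. We apply the next lemma only to polynomials $L_i$ of this form.

**Lemma 4.1.** *Let $P=f+\sum_{i=1}^m x_iL_i$ with $f,L_i\in R[\bar w]$. Assume that the $L_i$ are non-constant and irreducible, and that none divides another. Let $\Phi$ be a preprocessed formula for $P$ that reads each $x_i$ once. Then there are preprocessed formulas $H,h_1,\dots,h_m$ in $\bar w$ such that $f=H+\sum_ih_iL_i$ and, for every $w$ in $\bar w$,*

$$\mathrm{rd}_w(H)+\sum_i\mathrm{rd}_w(h_i)\le\mathrm{rd}_w(\Phi)-|\{i: w\in\mathrm{var}(L_i)\}|.$$

*Proof.* Let $T(x_i)$ be the leaf reading $x_i$. At each product gate on its path to the root, take the polynomial computed by the child off the path, and let $D$ be the product of these polynomials. Then $P=D\cdot T(x_i)+E$ with $D$ and $E$ free of $x_i$. Hence $T=\alpha x_i+\beta$ with $\alpha D=L_i$.

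By irreducibility, exactly one of the factors of $D$ is a unit multiple of $L_i$. The other factors and $\alpha$ are units of $R$. Let $g_i$ be the gate that contributes the exceptional factor. One child of $g_i$ computes a unit multiple of $L_i$. The other computes a unit multiple of $x_i+h_i$, for some $h_i$ free of $x_i$.

No $x_j$ with $j\ne i$ is read below $g_i$. Otherwise one of these two children would divide $L_j$, which is impossible. So the subformulas at the $g_i$ are disjoint, and $h_i\in R[\bar w]$. A formula for $h_i$ is obtained from the second child by setting $x_i=0$ and rescaling.

Let $H$ be $\Phi$ with every $g_i$ replaced by $0$. The substitution $x_i=-h_i$ makes every $g_i$ vanish and changes no leaf outside their subformulas. Therefore $H=f-\sum_ih_iL_i$.

Finally, $H$, the $h_i$ and the children computing the $L_i$ use disjoint sets of leaves of $\Phi$. The child computing $L_i$ reads all of $\mathrm{var}(L_i)$, which gives the inequality. ∎

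### 4.2 Creating unknown constants

Let $f,A_1,\dots,A_m\in R[\bar w]$ be multilinear, and consider the family

$$F_{\bar t}=f+\sum_i t_iA_i,\qquad \bar t\in R^m.$$

Let $\rho_0$ be a budget on $\bar w$ with values in $\{1,2\}$. With five new variables for each $i$, define

$$P=f+\sum_i\Big(x_i(A_i+u_i)+x_i'(u_i+v_i)+x_i''v_i\Big). \tag{4.1}$$

Let $\rho$ equal $1$ on $x_i,x_i',x_i''$ and $2$ on $u_i,v_i$, and set

$$\rho(w)=\rho_0(w)+|\{i:w\in\mathrm{var}(A_i)\}|.$$

These values will be at most $k$ in our applications. For every $\bar t$ we have

$$P=F_{\bar t}+\sum_i(T_i+T_i'+T_i''), \tag{4.2}$$

where

$$T_i=(x_i-t_i)(A_i+u_i),\qquad T_i'=(x_i'+t_i)(u_i+v_i),\qquad T_i''=(x_i''-t_i)v_i.$$

So a formula for $P$ may choose any $\bar t$. The next lemma shows that a formula within the budget must make such a choice.

**Lemma 4.2.** *If $P$ is $\rho$-feasible, then $F_{\bar t}$ is $\rho_0$-feasible for some $\bar t\in R^m$.*

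*Proof.* The polynomials $A_i+u_i$, $u_i+v_i$ and $v_i$ are irreducible, and they have distinct sets of variables. Lemma 4.1 gives

$$f=H+\sum_i\Big(h_i(A_i+u_i)+h_i'(u_i+v_i)+h_i''v_i\Big).$$

The formulas $H,h_i,h_i',h_i''$ read no $u_j$ or $v_j$, and together they read each $w$ at most $\rho_0(w)\le2$ times. Comparing the coefficients of $u_i$ and of $v_i$ yields $h_i=-h_i'=h_i''$. A variable occurring in this polynomial would be read three times, so the polynomial is a constant, say $-t_i$. Then $H=F_{\bar t}$. ∎

Below, $F_{\bar t}$ will be a sum of *gadgets* on disjoint sets of variables, none with a constant term. If the sum is $\rho_0$-feasible then so is every gadget, since the other variables can be set to zero.

## 5 Hardness of testing and reconstruction

### 5.1 Two reads

For $s_1,\dots,s_4\in R$, define

$$\Gamma(s_1,s_2,s_3,s_4)=z_1(p+s_1)+z_2(p+s_2)+z_3(q+s_3)+z_4(q+s_4)+pq,$$

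with budget $\rho_0(z_j)=1$ and $\rho_0(p)=\rho_0(q)=2$.

**Lemma 5.1.**

1. *If $\Gamma$ is $\rho_0$-feasible, then $s_1=s_2$ or $s_3=s_4$.*
2. *Suppose that $s_1=s_2$, and let $c_1,\dots,c_4\in\{0,1\}$ satisfy $c_1=c_2$ and $c_3\ne c_4$. Then $\Gamma=\Phi_0+\Phi_1$ for ROFs such that only $\Phi_{c_j}$ reads $z_j$. The same holds with the pairs $(1,2)$ and $(3,4)$ exchanged.*

*Proof.* Suppose that $s_1\ne s_2$ and $s_3\ne s_4$. Then Lemma 4.1 applies to the variables $z_j$, and their coefficients exhaust the budgets of $p$ and $q$. So $H$ and the $h_j$ are constants, and $pq$ has degree at most one, a contradiction.

For the second part, assume by symmetry that $c_4=c_1$. We have

$$\Gamma=\Big[(p+s_1)(z_1+z_2-s_3)+(q+s_4)z_4+s_1s_3\Big]+\Big[(q+s_3)(z_3+p)\Big],$$

and the two brackets are the required ROFs. ∎

*Proof of Theorem 1.1.* Introduce an unknown $t_i$ for each variable of $\varphi$. Consider a clause on the variables $i_1,i_2,i_3$, whose $j$-th literal is satisfied by the value $\varepsilon_j\in\{0,1\}$. For this clause introduce two more unknowns $e,e'$ and three gadgets on fresh variables:

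$$\Gamma(e,0,t_{i_1},\varepsilon_1),\qquad\Gamma(e',1,t_{i_2},\varepsilon_2),\qquad\Gamma(e,e',t_{i_3},\varepsilon_3).$$

Let $F_{\bar t}$ be the sum of all gadgets, where $\bar t$ lists all the unknowns. The coefficient $A_i$ of an unknown is the sum of the $z$-variables of the slots that it occupies. These coefficients are variable-disjoint, so $\rho\le2$. Define $P$ by (4.1) and put $P_\varphi=P^*$.

Suppose that $P_\varphi\in\mathcal P_k$. By Lemmas 3.5, 4.2 and 5.1, the unknowns have values in $R$ for which every gadget satisfies $s_1=s_2$ or $s_3=s_4$. If a clause had $t_{i_j}\ne\varepsilon_j$ for all three $j$, we would get $e=0$, $e'=1$ and $e=e'$. So declaring variable $i$ true exactly when $t_i=1$ satisfies $\varphi$.

Conversely, take a satisfying assignment. Choose a true literal in each clause, and set $(e,e')$ to $(1,1)$, $(0,0)$ or $(0,1)$ according to whether it is the first, second or third literal. Now every gadget has all $s_j\in\{0,1\}$, with $s_1=s_2$ or $s_3=s_4$.

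Put $c_j=s_j$, except that $c_4=1-s_3$ when $s_1=s_2$. Lemma 5.1 distributes the gadget between two summands, numbered $0$ and $1$. The fourth slot never holds an unknown. Hence the gadgets read the variables of $A_i$ only in summand $t_i$. In (4.2), add $T_i$ and $T_i''$ to summand $1-t_i$, and add $T_i'$ to summand $t_i$. Both summands remain read-once and the budgets are respected. Thus $P$ is $\rho$-split, and $P_\varphi\in\mathcal S_k$. ∎

To present $P_\varphi$ as $k$ ROFs plus a linear form, change the entry $1$ in the second slot of each clause's second gadget to $0$. This alters $P$, and hence $P^*$, by a linear form. The construction above then applies with all unknowns equal to zero.

### 5.2 Three reads

For $\alpha,\beta,\gamma\in R$, define

$$\Delta(\alpha,\beta,\gamma)=a(b+\beta c)+\alpha b+\gamma c,$$

where $\rho_0$ equals $1$ on each of the variables $a,b,c$.

**Lemma 5.2.** *If $\gamma=\alpha\beta$, then $\Delta$ has a ROF. If $\Delta$ is $\rho_0$-feasible and $\beta\ne0$, then $\gamma=\alpha\beta$.*

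*Proof.* The first claim follows from

$$\Delta=(a+\alpha)(b+\beta c)+(\gamma-\alpha\beta)c. \tag{5.1}$$

For the second, apply Lemma 4.1 to the variable $a$. Its coefficient exhausts the budgets of $b$ and $c$, so $\alpha b+\gamma c=H+h(b+\beta c)$ for constants $H$ and $h$. Hence $h=\alpha$ and $\gamma=\alpha\beta$. ∎

*Proof of Theorem 1.2.* By naming intermediate results, we may assume that every equation has one of the forms

$$t_l=\varepsilon\ \ (\varepsilon\in\{0,1\}),\qquad t_l=t_i+t_j,\qquad t_l=t_it_j.$$

This takes polynomial time and preserves solvability in every $R$. For each product equation, add a new unknown $t_{l'}$ and the equation $t_{l'}=t_i+t_l$. Then give every unknown $t_i$ a twin $\hat t_i$. Let $F_{\bar t}$ be the sum of the following gadgets, each on fresh variables.

| For each | Gadgets |
|---|---|
| unknown $t_i$ | $\Delta(t_i,1,\hat t_i)$ |
| equation $t_l=\varepsilon$ | $\Delta(\varepsilon,1,\hat t_l)$ |
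| equation $t_l=t_i+t_j$ | $\Delta(t_i+\hat t_j,1,\hat t_l)$ |
| equation $t_l=t_it_j$ | $\Delta(t_i,t_j,\hat t_l)$ and $\Delta(t_i,t_j+1,\hat t_{l'})$ |

Within a gadget, the original unknowns multiply only the monomials $b$ and $ac$, at most one unknown for each. The twins multiply only $b$ and $c$, again at most one for each. It follows that the coefficients of the original unknowns in $F_{\bar t}$ are variable-disjoint ROFs, and so are the coefficients of the twins. In particular $\rho\le3$. Define $P$ by (4.1) and put $P_{\mathcal E}=P^*$.

Given a solution, set $\hat t_i=t_i$. Every gadget has $\gamma=\alpha\beta$, so $F_{\bar t}$ has a ROF. Divide the terms of (4.2) among three summands:

- the terms $T_i$ of the original unknowns, together with all $T_i''$;
- the terms $T_i$ of the twins;
- $F_{\bar t}$, together with all $T_i'$.

Each summand is read-once and the budgets are respected. Hence $P_{\mathcal E}\in\mathcal S_k$.

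Conversely, suppose that $P_{\mathcal E}\in\mathcal P_k$. By Lemmas 3.5 and 4.2, some values in $R$ make every gadget $\rho_0$-feasible. Lemma 5.2, applied to the first three rows, shows that $\hat t_i=t_i$ and that all linear equations hold. Consider a product equation. If $t_j\ne0$, its first gadget gives $t_l=t_it_j$. If $t_j=0$, its second gadget gives $t_{l'}=t_i$, and so $t_l=0=t_it_j$. ∎

By (5.1), $F_{\bar0}$ is a ROF plus a linear form. The same three summands at $\bar t=\bar0$ therefore present $P_{\mathcal E}$ as $k$ ROFs plus a linear form.

For the reverse reduction we use the following form of the Witness Theorem.

**Lemma 5.3** ([6, Chapter 7])**.** *There is a polynomial $q$ with the following property. Let $E\in\mathbb Z[c_1,\dots,c_p,x_1,\dots,x_n]$ have a constant-free circuit of size $s$, and put $M=2^{q(s+p+n)}$. For every $\bar c\in\overline{\mathbb Q}^{\,p}$, the polynomial $E(\bar c,\bar x)$ is identically zero if and only if it vanishes at the $p+1$ points*

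$$(\omega^M,\omega^{M^2},\dots,\omega^{M^n}),\qquad\omega\in\{2,c_1,\dots,c_p\}.$$

By the Nullstellensatz, the same equivalence holds for $\bar c$ over any field of characteristic zero.

*Proof of Corollary 1.3.* Theorem 1.2 gives one reduction. For the other, note that a read-$k$ formula in $n$ variables can be written as a tree with at most $kn$ leaves and an affine map at each node. A polynomial-size circuit $V(\bar c,\bar x)$ simulates all such formulas. Its parameters $\bar c$ consist of bits describing the tree and of the coefficients of the affine maps.

For each of the three classes, it can be checked in polynomial time whether the bits describe an allowed tree. This condition can therefore be expressed by polynomially many equations with auxiliary $0/1$ unknowns. By Lemma 5.3 and repeated squaring, the identity $V(\bar c,\bar x)\equiv P(\bar x)$ can also be expressed by polynomially many equations. Together these equations are solvable in $R$ exactly when $P$ is in the class.

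Solvability of integer systems is $\exists\mathbb R$-complete over $\mathbb R$. It is undecidable over $\mathbb Z$ by [13], and over $\mathbb Q$ by [15, 4]. ∎

### 5.3 Reconstruction

*Proof of Theorem 1.4.* Given $\varphi$ with $m$ clauses, run the algorithm on $P_\varphi$, which has $O_k(m)$ variables, and stop it at its time bound. Accept if the output is a preprocessed read-$k$ formula that passes a randomized identity test against $P_\varphi$, carried out over an extension field if needed.

If $\varphi$ is satisfiable, the ROFs built in Section 5.1 have constants in $\{0,\pm1\}$, so we accept with high probability. If it is not, no correct output exists, and we reject with high probability.

The overhead is polynomial in the running time. Polynomial time thus gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. Time $2^{o(n)}$ gives a $2^{o(m)}$ algorithm for 3-SAT, which contradicts the randomized Exponential Time Hypothesis by the sparsification lemma [10]. ∎

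## 6 No local characterization

*Proof of Theorem 1.5.* Let $m\ge4$ be even, write $w_{m+1}=w_1$, and define

$$P=w_1+\sum_{i=1}^m x_i(w_i-w_{i+1}),\qquad\rho(x_i)=1,\quad\rho(w_i)=2.$$

If $P$ were $\rho$-feasible, Lemma 4.1 would give $w_1=H+\sum_ih_i(w_i-w_{i+1})$ with $H$ and all $h_i$ constant. Identifying all the $w_i$ shows that this is impossible. Hence $P^*\notin\mathcal P_k$.

On the other hand, for each $j\in[m]$,

$$P=w_j+\sum_{i<j}(x_i+1)(w_i-w_{i+1})+\sum_{i\ge j}x_i(w_i-w_{i+1}).$$

The terms with odd $i$ form one ROF, and those with even $i$ form another. If $w_j$ is fixed, the extra term $w_j$ becomes a constant. If $x_j$ is fixed, the $j$-th term becomes a linear form in $w_j,w_{j+1}$ and absorbs the extra term. So fixing any one variable of $P$ to any value leaves a $\rho$-split polynomial.

The polynomial $P^*$ has $n\le2mN^{k-1}$ variables, divided into $2m$ sets $Y_x$. A restriction to fewer than $2m$ variables fixes the whole of some $Y_x$. Up to an additive constant, it is then a restriction of $(P|_{x=c})^*$ for some $c\in R$, where the star is taken over the remaining variables. By Lemma 3.5 it lies in $\mathcal S_k$. This proves the first part with $\delta=N^{1-k}$.

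For the second part, choose a restriction of $P^*$ that lies outside $\mathcal C$ and has as few free variables as possible. It has at least $2m$ of them, and fixing any one gives a member of $\mathcal C$. ∎

## 7 A gap for multilinear formulas

For multilinear formulas we can strengthen Lemma 3.4. The reads of some $y_i$ can be divided between the sum and the monomial.

**Lemma 7.1.** *For every $r$ there is $N\ge2$ with the following property. Let $A,A',B\in R[\bar z]$ with $A'\ne0$. Let $\Phi$ be a multilinear formula for*

$$A\cdot(y_1+\dots+y_N)+A'y_1\cdots y_N+B$$

*that reads each $y_j$ at most $r'\le r$ times. Then $A\sigma+A'\pi+B$ has a multilinear formula that reads the new variables $\sigma$ and $\pi$ at most $r'$ times in total, and reads each variable of $\bar z$ no more often than $\Phi$ does.*

*Proof.* Replace every gate that computes zero by the leaf $0$. Put $W=2r+1$ and $m=2W^2+1$, and apply Lemma 3.2 with $2^rm$ in place of $m$.

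Say that $y_j$ *cuts* a run if some product gate on it has a side that vanishes at $y_j=0$. By the pigeonhole principle we can keep $m$ variables, renumbered in order, that all cut the same runs. We use the notation of Section 3.2 for these variables. On an uncut run, every $C_{e,j}(0)$ is invertible.

We first show that the output has the form

$$\kappa+\sum_e\Lambda_e(C_e), \tag{7.1}$$

where $\kappa$ and the coefficients of the linear forms $\Lambda_e$ are determined by subformulas reading none of $y_1,\dots,y_m$. Proceed upward through the nodes that are either top gates of runs or lie outside all runs and sides. The subformula at such a node either contains a whole run or reads none of $y_1,\dots,y_m$.

If one child of a product gate contains a whole run, then by multilinearity the other child reads none of these variables. So gates outside the runs preserve the form (7.1). A run sends its input $w$ to $\alpha w+\beta$, where $\alpha$ and $\beta$ are entries of $C_e$. Either the input reads none of $y_1,\dots,y_m$, or it contains a whole run, in which case the sides that make up $\alpha$ read none of them. The form is preserved in both cases.

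Let $i=W^2+1$. Each $\Lambda_e(C_e)$ is affine in $y_i$. Let $\Theta_e$ be its coefficient of $y_i$, so that

$$\sum_e\Theta_e=A+A'\prod_{j\in[N]\setminus\{i\}}y_j. \tag{7.2}$$

Suppose that $y_a=y_b=0$ for some $a<i<b\le m$. On a cut run, one of these two variables annihilates a product gate above all the sides that read $y_i$, so $\Theta_e=0$. By (7.2), the polynomial

$$\Theta=\sum_{e\text{ uncut}}\Theta_e-A$$

vanishes under every such substitution.

For $j\ne i$, let $M_j$ be the direct sum of the $C_{e,j}$ over the uncut runs, together with the $1\times1$ matrix $(1)$. It has dimension at most $W$, and $M_j(0)$ is invertible. By (3.2),

$$\Theta=\Lambda(M_1\cdots M_{i-1}\,M'\,M_{i+1}\cdots M_m)$$

for a matrix $M'$ and a linear form $\Lambda$ over $K$.

Fix $y_{i+1},\dots,y_m$ to $0/1$ values that include a zero. Lemma 3.3 shows that $\Theta$ vanishes at $y_1=\dots=y_{i-1}=1$. Now fix those variables to $1$ and apply Lemma 3.3 to $y_{i+1},\dots,y_m$. We conclude that $\Theta$ vanishes when all $y_j$ with $j\ne i$ are set to $1$.

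Relabel the leaves $y_i$ as $\sigma$ on uncut runs and as $\pi$ on cut runs, and set every other $y_j$ to $1$. The formula stays multilinear. By (7.1) and (7.2) it computes $B+(N-1)A+A\sigma+A'\pi$. Shifting $\sigma$ by a constant completes the proof. ∎

*Proof of Theorem 1.6.* Let $\mu(P)$ be the least $k$ for which $P$ has a multilinear read-$k$ formula. Take $N$ from Lemma 7.1 with $r=4c$. For non-constant multilinear $P$ and $G$, introduce variables $y_{xwj}$ for $x\in\mathrm{var}(P)$, $w\in\mathrm{var}(G)$ and $j\in[N]$, and define

$$P\boxplus G=P\Big(\big(\textstyle\sum_{w,j}y_{xwj}\big)_x\Big)+\displaystyle\sum_xG\Big(\big(\textstyle\prod_jy_{xwj}\big)_w\Big).$$

The copies of $G$ use disjoint variables. So $P\in\mathcal S_a$ and $G\in\mathcal S_b$ imply $P\boxplus G\in\mathcal S_{a+b}$.

Suppose that $r'=\mu(P\boxplus G)\le r$. Apply Lemma 7.1 to each pair $(x,w)$ in turn. This gives a multilinear formula for

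$$P\Big(\big(\textstyle\sum_w\sigma_{xw}\big)_x\Big)+\displaystyle\sum_xG\big((\pi_{xw})_w\big)$$

that reads each pair $\sigma_{xw},\pi_{xw}$ at most $r'$ times in total.

For each $x$, a restriction of this formula computes the $x$-th copy of $G$ up to an additive constant. Hence some $\pi_{xw}$ is read at least $\mu(G)$ times, and the matching $\sigma_{xw}$ is read at most $r'-\mu(G)$ times. Keep one such $\sigma_{xw}$ for each $x$, and set all other variables to zero. The result computes $P$ up to an additive constant, so $r'\ge\mu(P)+\mu(G)$. In all cases, therefore,

$$\mu(P\boxplus G)\ge\min\{4c,\ \mu(P)+\mu(G)\}.$$

Let $G$ be the polynomial of Theorem 1.1 with $k=2$, or that of Theorem 1.2 with $k=3$. Put $G_1=G$ and $G_{l+1}=G_l\boxplus G$. On yes-instances $G_c\in\mathcal S_{kc}$, and on no-instances $\mu(G_c)\ge(k+1)c$. For fixed $c$ the degree of $G_c$ is constant, and its monomials can be listed in polynomial time. ∎
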